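# Riemannian Optimistic Algorithms with One Gradient per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the dynamic regret of online learning with smooth, geodesically convex losses. Wang, Yuan, Hong, Hu, Wang and Shi obtained a bound with leading term $\frac{\zeta_0}{\sqrt{\sigma_0}}\sqrt{(1+P_T)V_T}$. Here $P_T$ is the path-length, $V_T$ is the gradient variation, and $\zeta_0\ge1\ge\sigma_0$ measure the effects of negative and positive curvature. Their method queries $\Theta(\log T)$ gradients per round, is tuned with $T$ and $V_T$, and is assumed to remain feasible.

We give a deterministic, feasible algorithm that observes only the gradient at the point it plays and knows none of $T$, $V_T$, $P_T$. It lowers the leading factor to $\sqrt{\zeta_0/\sigma_0}$. If the losses remain convex and smooth on some neighborhood of the feasible set, the factor drops to $1/\sqrt{\sigma_0}$. On Hadamard manifolds the leading term is then Euclidean up to an absolute constant. The same algorithm satisfies these bounds on all time intervals at once, at a logarithmic cost.

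## 1 Introduction

Sequential decisions often take values in a curved space, as covariance matrices, subspaces and hyperbolic embeddings do. Riemannian online convex optimization (R-OCO) treats such problems as a repeated game on a geodesically convex (g-convex) subset $\mathcal K$ of a manifold $\mathcal M$. At round $t$ the learner commits to $x_t\in\mathcal K$ and is charged $f_t(x_t)$ for an unseen g-convex loss $f_t$. In this paper its only feedback is $\nabla f_t(x_t)$.

For an interval of rounds $I=[r,s]$ and comparators $u_t\in\mathcal K$, the *dynamic regret* is
$$\mathrm{Reg}_I=\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big).$$
It is bounded in terms of the *path-length*, the *gradient variation* and the *comparator loss*,
$$P_I=\sum_{t=r+1}^s d(u_t,u_{t-1}),\qquad V_I=\sum_{t=r+1}^s\sup_{x\in\mathcal K}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2,\qquad F_I=\sum_{t\in I}f_t(u_t).$$
The subscript $T$ stands for $I=[1,T]$.

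In Euclidean space, one gradient per round suffices for regret $\mathcal O(\sqrt{(1+P_T+V_T)(1+P_T)})$ [22]. The method runs experts with different step sizes on a common linearized loss. On a manifold the linearized loss is generally not g-convex, so the known Riemannian methods [7, 16] query a separate gradient for each of $\Theta(\log T)$ experts. Hu, Wang and Abernethy [7] asked whether that many queries are necessary. These methods also pay a power of $\zeta_0$, which grows like the diameter times $\sqrt{-\kappa}$ under a curvature lower bound $\kappa<0$. Roux, Martínez-Rubio and Pokutta [13] remove this factor on Hadamard manifolds, but they solve proximal problems that involve the whole loss.

**Contribution.** We show that one gradient per round is enough both to adapt to the path-length and to remove $\zeta_0$ from the leading term.

- We introduce a constrained optimistic method, R-COGD. It satisfies the fixed-step bound of [16, Theorem 1] with $\zeta_0^2/\sigma_0$ replaced by $\zeta_0$. For losses that are convex and smooth slightly beyond $\mathcal K$, the factor becomes $2$ (Theorem 1).
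- We introduce a multi-scale version, R-MOGD, which follows a single trajectory and has no experts. It improves the leading factor $\zeta_0/\sqrt{\sigma_0}$ of [16, Theorem 2] to $\sqrt{\zeta_0/\sigma_0}$ and $1/\sqrt{\sigma_0}$ in the two cases (Theorem 2). This answers the question of [7] in the negative.
- We prove the guarantee of R-MOGD on every interval, together with a small-loss bound (Corollary 2).

Table 1 compares these results with earlier ones.

| Algorithm | Space | Factor of $\sqrt{(1+P_T)V_T}$ | Gradients per round | Feasibility |
|---|---|---|---|---|
| Sword++ [22] | Euclidean | $1$ | $1$ | enforced |
| RADAR$_v$ [7] | Hadamard | $\sqrt{\zeta_0}$ | $\Theta(\log T)$ | enlarged set |
| RIOD [13] | Hadamard | $1$, with a tuned step | two proximal solves | enforced |
| R-AOOGD [16] | curvature in $[\kappa,K]$ | $\zeta_0/\sqrt{\sigma_0}$ | $\Theta(\log T)$ | assumed |
| R-MOGD | curvature in $[\kappa,K]$ | $\sqrt{\zeta_0/\sigma_0}$ | $1$ | enforced |
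| R-MOGD, Assumption 4 | curvature in $[\kappa,K]$ | $1/\sqrt{\sigma_0}$ | $1$ | enforced |

*Table 1: Leading factors, up to absolute constants. On Hadamard manifolds $\sigma_0=1$.*

## 2 Related Work

**Euclidean OCO.** Gradient-variation bounds and optimistic updates come from [1, 12]. Zhang, Lu and Zhou [20] showed that the minimax dynamic regret has order $G\sqrt{TD(D+P_T)}$ for $G$-Lipschitz losses and diameter $D$. Zhao et al. [22] replaced $T$ by the gradient variation. Guarantees on all intervals were developed in [3, 4], and Xie et al. [18] proved gradient-variation versions of them.

Several of our ingredients have Euclidean precedents. Our basic step is a variant of forward-reflected-backward splitting [10]. Letting the gains of a strategy determine its stake is the idea of coin betting [11], and learners at different scales are combined additively in [8]. Interpolating back toward an anchor is the update of the Lookahead optimizer [21]. Keeping the Bregman divergence that linearization discards is a device used for gradient variation in [19].

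**Riemannian OCO.** The closest works are [7, 13, 16]. The recent monograph [17] presents the extragradient and optimistic approaches with their meta-expert extensions. From [16] we take the parallel-transported previous gradient as the prediction. Regret $\mathcal O(\sqrt T)$ on intervals, against a fixed comparator, appears in [6].

Curvature-free regret has been obtained with access to the whole loss [5, 13], or with gradients under the stronger assumption of horospherical convexity [14]. Criscitiello and Boumal [2] observed that curvature restricts which smooth g-convex functions exist. Lemma 1 below is a restriction of this kind, in a form suited to optimistic updates.

## 3 Preliminaries

**Riemannian geometry.** Throughout, $\mathcal M$ is a smooth, complete, finite-dimensional Riemannian manifold with distance $d$, exponential map $\exp$ and curvature tensor $R$. It is a *Hadamard manifold* if it is simply connected and has nonpositive curvature. Parallel transport along the minimizing geodesic from $x$ to $y$ is written $\Gamma_x^y$. We set
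$$\phi_u(x)=\tfrac12d^2(x,u),\qquad H(x,u)=\nabla^2\phi_u(x).$$
Away from the cut locus, $\nabla\phi_u(x)=-\exp_x^{-1}u$. In flat space $H=\mathrm{Id}$.

**Function classes.** The *Bregman gap* of a differentiable function $f$ is
$$B_f(u,x)=f(u)-f(x)-\langle\nabla f(x),\exp_x^{-1}u\rangle .$$
We say that $f$ is g-convex on $\mathcal K$ if $B_f\ge0$ on $\mathcal K\times\mathcal K$, and g-$G$-Lipschitz if $\|\nabla f\|\le G$ on $\mathcal K$. It is g-$L$-smooth if $\|\nabla f(x)-\Gamma_y^x\nabla f(y)\|\le L\,d(x,y)$ for $x,y\in\mathcal K$.

## 4 Riemannian Online Optimization with One Gradient per Round

We first describe the two algorithms, and then state the assumptions and the regret bounds.

### 4.1 Constrained and Multi-scale Optimistic Methods

For $y,p\in\mathcal K$ and $v\in T_p\mathcal M$, let $\mathsf{Step}(y,v)$ be any point $x\in\mathcal K$ such that
$$\langle\exp_x^{-1}y-\Gamma_p^xv,\ \exp_x^{-1}u\rangle\le0\qquad\text{for all }u\in\mathcal K.\tag{1}$$
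Such a point exists by Lemma 3. In Euclidean space it is the projection of $y-v$ onto $\mathcal K$. Condition (1) involves only the geometry, so it costs no query to the losses. We assume that it is solved exactly.

Fix $x_0=y_1\in\mathcal K$ and $g_0=0$. Given $y_t\in\mathcal K$ and a step size $\eta_t$, an *optimistic round* is
$$\begin{aligned}&x_t=\mathsf{Step}(y_t,\eta_tg_{t-1}),&&\text{play }x_t\text{ and observe }g_t=\nabla f_t(x_t),\\&e_t=g_t-\Gamma_{x_{t-1}}^{x_t}g_{t-1},&&y_t^+=\mathsf{Step}(x_t,\eta_te_t).\end{aligned}\tag{2}$$

**Algorithm 1 (R-COGD).** At each round, run (2) with $\eta_t=\eta$ and set $y_{t+1}=y_t^+$.

The second algorithm has levels $k=1,2,\dots$. Level $k$ holds an anchor $a_k\in\mathcal K$, a counter $q_k$, and a share $w_k$ of the step size.

**Algorithm 2 (R-MOGD).** The inputs are the diameter $D$ and the thresholds $\lambda_k,W_k$ given in (3) below. Initially $a_k=y_1$, $q_k=0$ and $w_k=D/\lambda_k$ for all $k\ge1$. Round $t$ has three stages.

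1. Set $h_k=\sum_{i\ge k}w_i$. Run (2) with $\eta_t=h_1$. Set $z_0=y_t^+$ and add $\|e_t\|^2$ to every $q_k$.
2. For $k=1,2,\dots$, compute $\theta_k=d(a_k,z_{k-1})/h_k$. If $\theta_k<\lambda_k$ and $q_k<W_k$, set $m=k-1$ and go to stage 3. Otherwise level $k$ *closes*, and
$$z_k=\exp_{a_k}\Big(\frac{h_{k+1}}{h_k}\exp_{a_k}^{-1}z_{k-1}\Big).$$
3. Set $y_{t+1}=z_m$. For $1\le k\le m$, set $a_k\leftarrow z_m$, $q_k\leftarrow0$ and
$$w_k\leftarrow\begin{cases}2w_k&\text{if }\theta_k\ge\lambda_k,\\w_k/2&\text{if }\theta_k<\lambda_k\text{ and }w_k>D/(\lambda_kt^2),\\w_k&\text{otherwise.}\end{cases}$$

At most $\log_4t$ levels have closed by round $t$ (Lemma 5). The remaining levels keep their initial shares and have a common anchor and counter, so the algorithm is finite. Every point it produces lies in $\mathcal K$.

### 4.2 Dynamic Regret Analysis

**Assumption 1.** Each $f_t$ is differentiable, g-convex, g-$G$-Lipschitz and g-$L$-smooth on $\mathcal K$, where $G,L>0$.

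**Assumption 2.** The sectional curvatures of $\mathcal M$ lie in $[\kappa,K]$.

**Assumption 3.** The set $\mathcal K$ is compact with diameter $D>0$. Any two of its points are joined by a unique minimizing geodesic of $\mathcal M$, which lies in $\mathcal K$. If $K>0$, then $D<\pi/(2\sqrt K)$.

These are the first three assumptions of [16], with the uniqueness needed to define $\exp^{-1}$ made explicit. We do not use their fourth assumption, that the iterates happen to stay in $\mathcal K$. As in [16], put
$$\sigma_0=\begin{cases}\sqrt KD\cot(\sqrt KD)&K>0,\\1&K\le0,\end{cases}\qquad\zeta_0=\begin{cases}\sqrt{-\kappa}D\coth(\sqrt{-\kappa}D)&\kappa<0,\\1&\kappa\ge0.\end{cases}$$

The next assumption is needed only to remove $\zeta_0$ from the leading term.

**Assumption 4.** For some $\rho>0$, each $f_t$ is differentiable on $\mathcal K_\rho=\{x:d(x,\mathcal K)<\rho\}$. Along every unit-speed geodesic segment in $\mathcal K_\rho$, it is convex and has an $L$-Lipschitz derivative.

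For example, Fréchet mean losses with bounded data on a Hadamard manifold satisfy Assumption 4. We treat two cases together through a pair of parameters $(\omega,\bar L)$.

- **Case I.** Assumptions 1–3 hold, and $(\omega,\bar L)=(\zeta_0,L)$.
- **Case II.** Assumptions 1–4 hold, and $(\omega,\bar L)=(2,\,8c(L+G))$, where $c$ is the geometric constant of Lemma 1.

In both cases $\sigma_0\le1\le\omega$ and $L\le\bar L$.

#### 4.2.1 Dynamic Regret for R-COGD

**Theorem 1.** *In either case, let $0<\eta\le\frac1{4\bar L}\sqrt{\sigma_0/\omega}$. For all $u_1,\dots,u_T\in\mathcal K$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\frac{D^2+2DP_T}{\eta}+4\omega\eta\,(G^2+V_T).$$

The proof is in Appendix C. Theorem 1 of [16] has the same form with $\zeta_0^2/\sigma_0$ in place of $\omega$, and it requires $\eta\le\sigma_0/(4\zeta_0L)$. Case I therefore improves both the bound and the range of step sizes. In Case II, curvature affects only the largest admissible step size.

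#### 4.2.2 Absorbing the Curvature Distortion

The factor $\zeta_0$ enters when the Hessian $H(x_t,u_t)$ acts on the prediction error $e_t$. This Hessian can have norm $\zeta_0$. However, it can substantially stretch the gradient of a smooth g-convex function only if that function has a Bregman gap.

**Lemma 1.** *Under Assumptions 1–4, there are a constant $c\ge\max\{1,\sqrt{\zeta_0}/D\}$ and linear maps $A(x,u):T_x\mathcal M\to T_x\mathcal M$, depending only on the geometry and on $\rho$, with the following properties. For all $x,x',u,u'\in\mathcal K$ and every loss $f=f_t$:*

*(i)* $\|H(x,u)-\mathrm{Id}-A(x,u)\|\le\frac14$;

*(ii)* $\|E(x,u)\Gamma_{x'}^x-\Gamma_{x'}^xE(x',u')\|\le c\,\big(d(x,x')+d(u,u')\big)$ *for* $E\in\{A,H\}$;

*(iii)* $\|A(x,u)\nabla f(x)\|^2\le c\,(L+G)\,B_f(u,x)$.

The gap $B_{f_t}(u_t,x_t)$ is exactly the amount by which linearization overestimates the regret, so it is available to pay for (iii). Since $A$ is linear and independent of $f$, the lemma can be applied to a difference of gradients. The error left by (i) is then proportional to $\|e_t\|$ rather than to $G$.

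In general we obtain $c$ by compactness. On Hadamard manifolds it has a dimension-free bound.

**Proposition 1.** *Let $\mathcal M$ be a Hadamard manifold, scaled so that $D=1$. Suppose that $\|R\|\le R_0$ and $\|\nabla R\|\le R_1$ in operator norm, and take $\kappa=-R_0$, $K=0$. Then $c$ can be taken to be a universal polynomial in $R_0$, $R_1$ and $1/\rho$.*

For hyperbolic space and for positive definite matrices with the affine-invariant metric, $R_1=0$. Both statements are proved in Appendix B.

#### 4.2.3 Dynamic Regret for R-MOGD

For $k\ge0$, set
$$\lambda_0=\frac{42\sqrt\omega}{\sigma_0}(\bar LD+G),\qquad\lambda_k=2^k\lambda_0,\qquad W_k=\frac{\sigma_0\lambda_k^2}{16\,\omega}.\tag{3}$$

**Theorem 2.** *In either case, run Algorithm 2 with (3). For every interval $I=[r,s]$ and all comparators in $\mathcal K$,*
$$\mathrm{Reg}_I\le180\sqrt{\frac{\omega}{\sigma_0}\,D\,\mathcal P_I\,(G^2+V_I)}+24\lambda_0\mathcal P_I,\qquad\text{where }\ \mathcal P_I=D\log_2(2r)+P_I .$$

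For $I=[1,T]$ we have $\mathcal P_I=D+P_T$, so no logarithm appears. Substituting $\omega=2$ and $\sigma_0=1$ gives the following.

**Corollary 1.** *On a Hadamard manifold, under Assumptions 1–4, Algorithm 2 satisfies for every $T$*
$$\mathrm{Reg}_T\le255\sqrt{D(D+P_T)(G^2+V_T)}+C\,(L+G)(D+P_T),$$
*where $C$ depends only on the geometry and on $\rho$.*

Since $V_T\le4G^2T$, the lower bound of [20] shows that the order of the first term cannot be improved even in flat space.

**Corollary 2.** *In Theorem 2, suppose also that $\|\nabla f_t\|^2\le2Lf_t$ on $\mathcal K$, as holds for losses that are nonnegative and $L$-smooth on all of $\mathcal M$. Then, with absolute implied constants,*
$$\mathrm{Reg}_I\le\mathcal O\Big(\sqrt{\tfrac{\omega}{\sigma_0}D\,\mathcal P_I\big(G^2+\min\{V_I,LF_I\}\big)}+\big(\lambda_0+\tfrac{\omega}{\sigma_0}LD\big)\mathcal P_I\Big).$$

The proofs are in Appendix C, and they rest on one exchange. Between two closings, the share $w_k$ adds $\omega w_kq_k$ to the regret bound. At a closing, the pull toward the anchor returns $\frac{\sigma_0}2w_k\theta_k^2$ by strong convexity of $\phi_u$. A share doubles only when the return is a multiple of the cost, so each level pays for itself up to $\mathcal O(D\lambda_k)$. Every other closing uses up $W_k$ of squared prediction error, which limits how often the level can close. No gradient is needed at any anchor.

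## 5 Conclusion

One gradient at the played point suffices for gradient-variation dynamic regret on Riemannian manifolds, with constraints and on every interval. When the losses extend slightly beyond the feasible set, negative curvature affects only the term that does not grow with $V_T$. We do not know whether Assumption 4 is necessary for this. We also do not know whether the factor $\sigma_0^{-1/2}$, which is absent from the bound of Theorem 1, can be removed from Theorem 2.

## Appendix A Technical Lemmas

Assumptions 2 and 3 are in force throughout the appendices. We use three standard facts [9, 15].

- A cut point is either conjugate or reached by two minimizing geodesics. Conjugate points require $K>0$ and a geodesic of length at least $\pi/\sqrt K$. Hence $(x,u)\mapsto\exp_x^{-1}u$ is smooth on a neighborhood of $\mathcal K\times\mathcal K$.
- By Hessian comparison, $\sigma_0\mathrm{Id}\preceq H(x,u)\preceq\zeta_0\mathrm{Id}$ for $x,u\in\mathcal K$.
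- By Rauch comparison, for $u\in\mathcal K$ the differential of $\exp_u^{-1}$ has norm at most $\pi/2$ on $\mathcal K$. Indeed, the bound is $1$ if $K\le0$ and $\sqrt KD/\sin(\sqrt KD)$ otherwise.

**Lemma 2.** *For $x,y,u\in\mathcal K$ and $\alpha\in[0,1]$:*

*(i)* $\langle\nabla\phi_u(x),\exp_x^{-1}y\rangle\le\phi_u(y)-\phi_u(x)-\frac{\sigma_0}2d^2(x,y)$;

*(ii)* $\phi_u(\exp_x(\alpha\exp_x^{-1}y))\le(1-\alpha)\phi_u(x)+\alpha\phi_u(y)-\frac{\sigma_0}2\alpha(1-\alpha)d^2(x,y)$;

*(iii)* $|\phi_u(x)-\phi_u(y)|\le D\,d(x,y)$;

*(iv) the function $u\mapsto\phi_u(x)-\phi_u(y)$ is $\frac\pi2d(x,y)$-Lipschitz on $\mathcal K$.*

*Proof.* Items (i) and (ii) follow from $H\succeq\sigma_0\mathrm{Id}$, and (iii) from $\|\nabla\phi_u\|\le D$. The function in (iv) has gradient $\exp_u^{-1}y-\exp_u^{-1}x$, whose norm is at most $\frac\pi2d(x,y)$ by the third fact. ∎

**Lemma 3.** *A point $x=\mathsf{Step}(y,v)$ exists. It satisfies $d(x,y)\le\|v\|$ and, for all $u\in\mathcal K$,*
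$$\langle\Gamma_p^xv,\nabla\phi_u(x)\rangle\le\phi_u(y)-\phi_u(x)-\tfrac{\sigma_0}2d^2(x,y).\tag{4}$$

*Proof.* The field $\xi(x)=\exp_x^{-1}y-\Gamma_p^xv$ is continuous on $\mathcal K$. Suppose that (1) has no solution. By compactness there are $p_1,\dots,p_n\in\mathcal K$ such that the numbers $\max\{0,\langle\xi(x),\exp_x^{-1}p_i\rangle\}$ never all vanish. Normalizing them gives a continuous map $\mu$ from $\mathcal K$ to the probability simplex.

For $\nu$ in the simplex, let $b(\nu)$ minimize $\sum_i\nu_i\phi_{p_i}$ over $\mathcal K$. The minimizer is unique by Lemma 2(ii), and hence continuous in $\nu$. Put $\chi=\sum_i\nu_i\exp_{b(\nu)}^{-1}p_i$. Optimality gives $\langle\chi,\exp_{b(\nu)}^{-1}p_i\rangle\le0$ for each $i$. Averaging with weights $\nu_i$ gives $\chi=0$.

By Brouwer's theorem, $\nu=\mu(b(\nu))$ for some $\nu$. At $x=b(\nu)$, the definition of $\mu$ gives $\langle\xi(x),\chi\rangle>0$, a contradiction.

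Taking $u=y$ in (1) gives $d(x,y)\le\|v\|$. Finally, (1) says that $\langle\Gamma_p^xv,\nabla\phi_u(x)\rangle\le\langle\exp_x^{-1}y,\nabla\phi_u(x)\rangle$, so (4) follows from Lemma 2(i). ∎

## Appendix B Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** For $x,u\in\mathcal K$, $v\in T_x\mathcal M$ and $\tau\in[0,1]$, put
$$y=\exp_xv,\qquad z=\exp_y(\tau\exp_y^{-1}u),\qquad Z_\tau(v)=\exp_x^{-1}z .$$
At $v=0$, the geodesics $xy$, $yu$ and $xz$ lie in $\mathcal K$. By compactness there is $\epsilon_0>0$ such that, for $\|v\|\le\epsilon_0$, they lie in $\mathcal K_\rho$ and $Z$ is smooth in $(x,u,v,\tau)$.

Let $J_\tau=J_\tau(x,u)$ be the derivative of $Z_\tau$ at $v=0$. Since $Z_0(v)=v$, we have $J_0=\mathrm{Id}$. The vector $\partial_\tau Z_\tau(v)|_{\tau=0}$ is $-\nabla\phi_u(y)$ written in normal coordinates at $x$. The Christoffel symbols vanish at the origin of these coordinates, so $\partial_\tau J_\tau|_{\tau=0}=-H(x,u)$.

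By Taylor's theorem and compactness, there is $\Lambda\ge1$ such that, uniformly in $x,u,\tau$ and $\|v\|\le\epsilon_0$,
$$\|Z_\tau(v)-\tau\exp_x^{-1}u-J_\tau v\|\le\tfrac\Lambda2\|v\|^2,\qquad\|J_\tau-\mathrm{Id}+\tau H\|\le\tfrac\Lambda2\tau^2.\tag{5}$$
Fix $\tau=1/(2\Lambda)$ and define $A$ as the adjoint
$$A=\tau^{-1}\big((1-\tau)\mathrm{Id}-J_\tau\big)^*.$$

Since $H$ is self-adjoint, the second bound in (5) gives (i). The fields $A$ and $H$ are smooth near $\mathcal K\times\mathcal K$, so their covariant derivatives are bounded on it. Integrating along the product geodesic from $(x',u')$ to $(x,u)$ gives (ii).

For (iii), write $g=\nabla f(x)$ and $B=B_f(u,x)$. We use convexity along $xz$, then convexity along $yu$, then smoothness along $xy$:
$$\begin{aligned}f(x)+\langle g,Z_\tau(v)\rangle&\le f(z)\le(1-\tau)f(y)+\tau f(u)\\&\le f(x)+(1-\tau)\langle g,v\rangle+\tfrac L2\|v\|^2+\tau\langle g,\exp_x^{-1}u\rangle+\tau B.\end{aligned}$$
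With the first bound in (5), this yields
$$-\tau\langle Ag,v\rangle\le\tau B+\tfrac12(L+\Lambda G)\|v\|^2\qquad\text{for }\|v\|\le\epsilon_0 .$$
By (i), $\|A\|\le2\zeta_0$. We may therefore take $v=-\beta Ag$ with
$$\beta=\min\Big\{\frac{\tau}{L+\Lambda G},\ \frac{\epsilon_0}{2\zeta_0G}\Big\}.$$
This gives $\frac12\tau\beta\|Ag\|^2\le\tau B$, and hence
$$\|Ag\|^2\le\frac{2B}\beta\le\max\Big\{4\Lambda^2,\frac{4\zeta_0}{\epsilon_0}\Big\}(L+G)B.$$
Taking $c$ large enough completes the proof. ∎

**Proof of Proposition 1.** Call a quantity *controlled* if a universal polynomial in $R_0,R_1$ bounds it. Clearly $\zeta_0$ is controlled. The function $d(\cdot,\mathcal K)$ is convex, so we can take $\epsilon_0=\min\{1,\rho/2\}$. It remains to control $\Lambda$ and the derivatives of $H$ and $J_\tau$ in $(x,u)$.

Let $(p(\epsilon),q(\epsilon))$ be a unit-speed geodesic in $\mathcal M\times\mathcal M$, considered at a point where $d(p,q)\le2$. Put $\gamma=\exp_p(\tau\exp_p^{-1}q)$, $U=\partial_\epsilon\gamma$ and $Y=\nabla_\epsilon U$. Primes denote derivatives in $\tau$.

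The Jacobi equation $U''+R(U,\gamma')\gamma'=0$ and nonpositive curvature make $\|U\|$ convex. Hence $\|U\|\le1$, $\|U''\|\le4R_0$, and $\|U'\|\le2+4R_0$. Differentiating the Jacobi equation in $\epsilon$ gives
$$Y''+R(Y,\gamma')\gamma'=-\Xi,\qquad\Xi=(\nabla_UR)(U,\gamma')\gamma'+(\nabla_{\gamma'}R)(U,\gamma')U+4R(U,\gamma')U'.$$
The field $Y$ vanishes at both ends, and $\|Y\|''\ge-\|\Xi\|$ wherever $Y\ne0$. Thus $\|Y\|\le\frac18\max\|\Xi\|$. It follows that $Y$, $Y''$ and $Y'$ are controlled.

The first two $\epsilon$-derivatives of $\exp_p^{-1}q=\gamma'(0)$ are $U'$ and $Y'+R(U,\gamma')U$, evaluated at $\tau=0$. By polarization and the Ricci identity, the first and second covariant derivatives of $\gamma$ and of $\exp_p^{-1}q$ in $(p,q)$ are controlled. The chain rule now controls the first bound in (5) and the derivatives of $H$ and $J_\tau$.

For the second bound in (5), take $\|v\|=1$. Then $J_\tau v=(d\exp_x^{-1})_{\gamma(\tau)}U(\tau)$, where $U$ is the Jacobi field along $xu$ with $U(0)=v$ and $U(1)=0$. This field has $U'(0)=-Hv$. In a parallel frame, the Jacobi equation gives
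$$\|U(\tau)-v+\tau Hv\|\le\tfrac12R_0\tau^2.$$
Applied to Jacobi fields that vanish at $x$, it also gives $\|(d\exp_x^{-1})_{\gamma(\tau)}-\mathrm{Id}\|\le\frac12R_0\tau^2$. Therefore $\|J_\tau-\mathrm{Id}+\tau H\|\le R_0\tau^2$. ∎

## Appendix C Proofs of the Regret Bounds

Fix $I=[r,s]$ and define
$$Q=\sum_{t\in I}\|e_t\|^2,\qquad X=\sum_{t=r+1}^sd^2(x_t,x_{t-1}),\qquad S=\sum_{t\in I}\big(d^2(y_t,x_t)+d^2(x_t,y_t^+)\big).$$
We always have $\|e_t\|\le2G$. For $t>r$, add and subtract $\nabla f_{t-1}(x_t)$ in $e_t$ and use smoothness. This gives
$$Q\le4G^2+2V_I+2L^2X.\tag{6}$$

**Lemma 4.** *In either case, run (2) from arbitrary points $y_t\in\mathcal K$ with $0<\eta_t\le\bar\eta\le1/\bar L$. Then*
$$\mathrm{Reg}_I\le\sum_{t\in I}\frac{\phi_{u_t}(y_t)-\phi_{u_t}(y_t^+)}{\eta_t}+\omega\sum_{t\in I}\eta_t\|e_t\|^2-\frac{\sigma_0}{2\bar\eta}S+\bar\eta\bar L^2(X+D^2+DP_I).$$

*Proof.* Write $\phi=\phi_{u_t}$ and $B_t=B_{f_t}(u_t,x_t)\ge0$. By definition,
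$$f_t(x_t)-f_t(u_t)=\langle\Gamma_{x_{t-1}}^{x_t}g_{t-1},\nabla\phi(x_t)\rangle+\langle e_t,\nabla\phi(x_t)\rangle-B_t .$$
Let $\bar H_t$ be the average of $H(\cdot,u_t)$ along the geodesic from $x_t$ to $y_t^+$, transported to $x_t$. Then
$$\Gamma_{y_t^+}^{x_t}\nabla\phi(y_t^+)=\nabla\phi(x_t)+\bar H_t\exp_{x_t}^{-1}y_t^+.$$
Since $d(x_t,y_t^+)\le\eta_t\|e_t\|$, it follows that
$$\langle e_t,\nabla\phi(x_t)\rangle\le\langle\Gamma_{x_t}^{y_t^+}e_t,\nabla\phi(y_t^+)\rangle+\eta_t\|e_t\|\,\|\bar H_te_t\| .$$
Applying (4) to both steps of (2), we obtain
$$f_t(x_t)-f_t(u_t)\le\frac{\phi(y_t)-\phi(y_t^+)}{\eta_t}-\frac{\sigma_0}{2\eta_t}\big(d^2(y_t,x_t)+d^2(x_t,y_t^+)\big)+\eta_t\|e_t\|\,\|\bar H_te_t\|-B_t.\tag{7}$$
In Case I, use $\|\bar H_t\|\le\zeta_0$ and sum over $I$.

Now consider Case II. For the first round, $c\ge\sqrt{\zeta_0}/D$ gives
$$\eta_r\|e_r\|\|\bar H_re_r\|\le4\bar\eta\zeta_0G^2\le\bar\eta\bar L^2D^2.$$
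For later rounds, write $A_t=A(x_t,u_t)$. Lemma 1(ii) gives $\|\bar H_t-H(x_t,u_t)\|\le2cG\bar\eta\le\frac14$. Together with Lemma 1(i), this shows that
$$\|e_t\|\,\|\bar H_te_t\|\le\tfrac32\|e_t\|^2+\|e_t\|\,\|A_te_t\|\le2\|e_t\|^2+\tfrac12\|A_te_t\|^2 .$$
By Lemma 1(ii) again,
$$\|A_te_t\|\le\|A_tg_t\|+\|A_{t-1}g_{t-1}\|+cG\,d(x_t,x_{t-1})+cG\,d(u_t,u_{t-1}).$$
We square this, apply Lemma 1(iii), and use $d(u_t,u_{t-1})\le D$:
$$\begin{aligned}\frac{\bar\eta}2\sum_{t=r+1}^s\|A_te_t\|^2&\le4c(L+G)\bar\eta\sum_{t\in I}B_t+2c^2G^2\bar\eta\,(X+DP_I)\\&\le\sum_{t\in I}B_t+\bar\eta\bar L^2(X+DP_I).\end{aligned}$$
When (7) is summed over $I$, the Bregman gaps cancel and the claim follows. ∎

**Proof of Theorem 1.** Apply Lemma 4 with $I=[1,T]$ and $\bar\eta=\eta$. Since $y_{t+1}=y_t^+$, we have $X\le2S$. By Lemma 2(iii) and the symmetry $\phi_u(y)=\phi_y(u)$, the first sum is at most $(D^2/2+DP_T)/\eta$. With (6),
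$$\mathrm{Reg}_T\le\frac{D^2/2+DP_T}\eta+\eta\bar L^2(D^2+DP_T)+\omega\eta(4G^2+2V_T)+\Big(6\omega\eta\bar L^2-\frac{\sigma_0}{2\eta}\Big)S .$$
The condition on $\eta$ makes the last term nonpositive and gives $\eta\bar L^2\le1/(16\eta)$. ∎

We turn to Algorithm 2. Set $\bar\eta=D/\lambda_0$, so that
$$\bar\eta\le\frac{\sigma_0}{42\sqrt\omega\,\bar L}.\tag{8}$$
Within round $t$, the symbols $a_k,w_k,h_k$ denote the values before stage 3. We also put $a_0=y_t$, $q_0=0$ and $\theta_0=d(a_0,z_0)/h_1$. By the definition of $z_k$,
$$d(a_k,z_k)=h_{k+1}\theta_k\quad(0\le k\le m),\qquad d(z_{k-1},z_k)=w_k\theta_k\quad(1\le k\le m).\tag{9}$$

**Lemma 5.** *In every round $t$, stage 2 stops with $m\le\log_4t$. For all $k\ge1$:*

*(a) $w_k\lambda_k/D$ is a power of two in $[1/(2t^2),1]$. Hence $h_k\le D/\lambda_{k-1}$ and $\eta_t\le\bar\eta$.*

*(b) $d(a_k,a_{k-1})\le h_k\lambda_k$, and $\theta_k\le2\lambda_k$ whenever $\theta_k$ is computed.*

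*(c) $q_k\le\frac43W_k$ after stage 1.*

*Proof.* We use induction on $t$. If $w_k=D/\lambda_k$, then $h_k>D/\lambda_k$, so $\theta_k<\lambda_k$ and the share cannot double. The halving rule preserves the lower bound. This proves (a).

In particular, the first closing of level $k$ must be caused by its counter. Since $W_0\ge4G^2$, this requires $4G^2t\ge W_k\ge4^{k+1}G^2$. Hence $m\le\log_4t$.

Next we claim that, at the start of each round,
$$d(a_k,a_{k-1})\le h_k\lambda_k\qquad\text{and}\qquad q_k-q_{k-1}\le W_k .$$
Both left sides are initially zero. After a round, they are zero for $k\le m$. For $k=m+1$, the inequalities follow from the stopping test. For $k>m+1$, neither side changes. This proves the claim.

Summing the second inequality gives $q_k\le4G^2+\sum_{i=1}^kW_i\le\frac43W_k$ after stage 1. The first inequality and (9) give $\theta_k\le\lambda_k+\theta_{k-1}$. Lemma 3 gives $\theta_0\le3G\le\lambda_0$, so $\theta_k\le2\lambda_k$. ∎

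**Proof of Theorem 2.** Fix a level $k\ge1$, to be chosen at the end. Let $N$ be the number of rounds of $I$ in which level $k$ closes. Using the quantities of round $t$, define
$$\mathcal C_t=\sum_{i=1}^{\min\{m,k\}}w_i\theta_i^2,\qquad\mathcal C=\sum_{t\in I}\mathcal C_t .$$
Lemma 4 applies by (8) and Lemma 5(a). We bound its terms in turn.

*Step 1: the distance terms.* Using the state at the start of round $t$, put
$$\Psi_t(u)=\sum_{i=1}^k\psi_i,\qquad\psi_i=\frac{\phi_u(a_{i-1})-\phi_u(a_i)}{h_i}.$$
By Lemma 5(b) and Lemma 2(iii)–(iv), $|\Psi_t|\le2D\lambda_k$ and $\Psi_t$ is $\pi\lambda_k$-Lipschitz on $\mathcal K$.

For $0\le i\le m$, let $\Delta_i=(\phi_u(a_i)-\phi_u(z_i))/h_{i+1}$. For $1\le i\le m$, Lemma 2(ii) with $\alpha=h_{i+1}/h_i$ gives
$$\Delta_{i-1}-\psi_i=\frac{\phi_u(a_i)-\phi_u(z_{i-1})}{h_i}\le\Delta_i-\frac{\sigma_0}2w_i\theta_i^2 .$$
Summing up to $j=\min\{m,k\}$,
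$$\frac{\phi_u(y_t)-\phi_u(y_t^+)}{\eta_t}=\Delta_0\le\sum_{i=1}^j\psi_i+\Delta_j-\frac{\sigma_0}2\mathcal C_t .$$

If $m<k$, stage 3 sets $\psi_1,\dots,\psi_m$ to zero, replaces $\psi_{m+1}$ by $\psi_{m+1}-\Delta_m$, and leaves the other terms unchanged. So $\sum_{i\le j}\psi_i+\Delta_j=\Psi_t(u)-\Psi_{t+1}(u)$.

If $m\ge k$, then $\sum_{i\le j}\psi_i=\Psi_t(u)$ and $\Psi_{t+1}=0$. Moreover $\Delta_k\le D\theta_k\le2D\lambda_k$ by (9).

Take $u=u_t$ and sum over $I$. The two bounds on $\Psi_t$ give
$$\sum_{t\in I}\frac{\phi_{u_t}(y_t)-\phi_{u_t}(y_t^+)}{\eta_t}\le4D\lambda_k+\pi\lambda_kP_I+2D\lambda_kN-\frac{\sigma_0}2\mathcal C.\tag{10}$$

*Step 2: the cost of the step sizes.* Fix $1\le i\le k$ and cut $I$ after each closing of level $i$. On each piece $w_i$ is constant, and $\sum\|e_t\|^2\le\frac43W_i$ by Lemma 5(c).

Let $\Sigma_+$, $\Sigma_-$ and $\Sigma_0$ be the sums of $w_i$ over the closings in $I$ at which it is doubled, halved and kept, respectively. Let $w'$ and $w''$ be its values at the start of rounds $r$ and $s+1$. Then
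$$w''=w'+\Sigma_+-\tfrac12\Sigma_-,\qquad w'\le\frac D{\lambda_i},\qquad\Sigma_0\le\frac D{\lambda_i}\sum_{t\ge1}t^{-2}\le\frac{2D}{\lambda_i}.$$
A final piece that does not end with a closing has share $w''$. The shares of all the pieces therefore add up to at most
$$\Sigma_++\Sigma_-+\Sigma_0+w''\le3\Sigma_++4D/\lambda_i .$$
Since $\frac43\omega W_i=\sigma_0\lambda_i^2/12$, we get
$$\omega\sum_{t\in I}w_i\|e_t\|^2\le\frac{\sigma_0}4\lambda_i^2\Sigma_++\frac13D\lambda_i .$$
Every doubling has $\theta_i\ge\lambda_i$, so the terms $\lambda_i^2\Sigma_+$ add up to at most $\mathcal C$ over $i\le k$. Also $\eta_t=h_{k+1}+\sum_{i\le k}w_i$ with $h_{k+1}\le D/\lambda_k$. Hence
$$\omega\sum_{t\in I}\eta_t\|e_t\|^2\le\frac{\omega DQ}{\lambda_k}+\frac{\sigma_0}4\mathcal C+\frac23D\lambda_k.\tag{11}$$

*Step 3: the number of closings.* A closing of level $k$ without doubling has $q_k\ge W_k$. Apart from the first closing in $I$, these counters accumulate over disjoint subsets of $I$. So there are at most $1+Q/W_k$ such closings. By Lemma 5(a), the doublings in $I$ outnumber the halvings by at most $\log_2(2r^2)$. Therefore
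$$N\le3\log_2(2r)+\frac{2Q}{W_k}.\tag{12}$$

*Step 4: the movement of the iterates.* In a round with $m<k$, (9) and the Cauchy–Schwarz inequality give
$$d^2(y_t^+,y_{t+1})\le\Big(\sum_{i=1}^mw_i\theta_i\Big)^2\le\bar\eta\,\mathcal C_t .$$
In the other $N$ rounds, this squared distance is at most $D^2$. Passing from $x_t$ to $x_{t+1}$ through $y_t^+$ and $y_{t+1}$, we obtain $X\le3(S+\bar\eta\,\mathcal C+D^2N)$. Since $D^2/\bar\eta=D\lambda_0\le D\lambda_k$, this gives
$$-\frac{\sigma_0}{2\bar\eta}S-\frac{\sigma_0}4\mathcal C\le-\frac{\sigma_0}{12\bar\eta}X+\frac14D\lambda_kN.\tag{13}$$

*Step 5: combining the bounds.* Substituting (10), (11) and (13) into Lemma 4 yields
$$\begin{aligned}\mathrm{Reg}_I\le{}&\frac{14}3D\lambda_k+\pi\lambda_kP_I+\frac94D\lambda_kN+\frac{\omega DQ}{\lambda_k}\\&+\bar\eta\bar L^2D(D+P_I)-\Big(\frac{\sigma_0}{12\bar\eta}-\bar\eta\bar L^2\Big)X .\end{aligned}$$
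By (8), we have $\bar\eta\bar L^2D\le\lambda_0/42^2$. Since $42^2=12\cdot147$, (8) also gives
$$\frac{\sigma_0}{12\bar\eta}-\bar\eta\bar L^2\ge146\,\frac{\omega}{\sigma_0}\bar\eta\bar L^2\ge146\,\frac{\omega DL^2}{\sigma_0\lambda_k}.$$
Inserting (12) and the value of $W_k$, we find that for every $k\ge1$
$$\mathrm{Reg}_I\le12\lambda_k\mathcal P_I+\frac{73\,\omega D}{\sigma_0\lambda_k}\,(Q-2L^2X).$$

Let $\Theta\ge0$ be any number with $Q-2L^2X\le4\Theta$. Put $a=12\mathcal P_I$ and $b=292\,\omega D\Theta/\sigma_0$. Choose the least $k\ge1$ with $\lambda_k\ge\sqrt{b/a}$. Then $\lambda_k\le2\lambda_0+2\sqrt{b/a}$, and so
$$\mathrm{Reg}_I\le3\sqrt{ab}+2a\lambda_0\le180\sqrt{\frac\omega{\sigma_0}D\,\mathcal P_I\,\Theta}+24\lambda_0\mathcal P_I.\tag{14}$$
By (6), we may take $\Theta=G^2+V_I$. ∎

**Proof of Corollary 2.** We may assume that $\mathrm{Reg}_I\ge0$. The hypothesis gives
$$Q\le4G^2+4\sum_{t\in I}\|g_t\|^2\le4\big(G^2+2LF_I+2L\,\mathrm{Reg}_I\big).$$
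Apply (14) with $\Theta=G^2+2LF_I+2L\,\mathrm{Reg}_I$, and write $\Omega=\omega D\mathcal P_I/\sigma_0$. Since $180\sqrt{2L\Omega\,\mathrm{Reg}_I}\le\frac12\mathrm{Reg}_I+180^2L\Omega$, we obtain
$$\mathrm{Reg}_I\le360\sqrt{\Omega(G^2+2LF_I)}+48\lambda_0\mathcal P_I+2\cdot180^2L\Omega .$$
The smaller of this bound and that of Theorem 2 gives the claim. ∎
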